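# An Inequality Constrained Nonlinear Kalman-Bucy Smoother with Linear Total Work for Uniformly Regular Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained nonlinear Kalman-Bucy smoother of Bell, Burke, and Pillonetto processes all $N$ time points at every iteration. Its convergence theorem does not bound the number of iterations, and we show that $N$ of them can be required. We present a deterministic interior point smoother with a bound on its total work. The constraints may be nonconvex. Suppose that the starting sequence is uniformly strictly feasible, that the model and its first three derivatives have known uniform bounds near the feasible set, and that the Mangasarian-Fromovitz condition holds uniformly. Then the first order optimality conditions are met to within $\varepsilon$, at every time index, after $O(N\varepsilon^{-5/3}\log^3(2/\varepsilon))$ arithmetic operations. The same bound covers all $N$ problems that arise when the measurements arrive one at a time. Thus an estimate of the entire history is maintained at an amortized cost per measurement that is independent of $N$. Without the constraint qualification, the bound holds for approximate Fritz John points. Finite termination needs only three continuous derivatives and a strictly feasible start.

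*Key words:* Kalman smoother; nonconvex constraints; interior point methods; worst case complexity; full information estimation.

## 1 Introduction

We consider states and measurements that are related by

$$x_k=g_k(x_{k-1})+w_k\quad,\quad z_k=h_k(x_k)+v_k\qquad(k=1,\ldots,N)\tag{1}$$

Here $x_k\in\mathbf R^n$ is unknown and $z_k\in\mathbf R^m$ is observed. The noise terms $w_k$ and $v_k$ are independent zero mean Gaussian vectors with positive definite covariances $Q_k$ and $R_k$. The function $g_1$ is constant and equals the prior mean of $x_1$. Further knowledge of the state is expressed by

$$f_k(x_k)\le0\tag{2}$$

where $f_k:\mathbf R^n\to\mathbf R^\ell$. None of these functions is assumed to be affine or convex.

Bell, Burke, and Pillonetto [2] maximize the likelihood subject to (2) by solving a sequence of Quadratic Programs (QPs). One interior point iteration for one QP takes $O(n^3N)$ operations [2, Theorem 3]. Their convergence result [2, Theorem 9] assumes that every QP is feasible and solved exactly, that the QP solutions are bounded, and that every cluster point satisfies the Mangasarian-Fromovitz Constraint Qualification (MFCQ). It concludes that the cluster points are Karush-Kuhn-Tucker (KKT) points. It gives no bound on the total work. Later smoothers [1,6] and temporal decomposition methods [11] also sweep the whole horizon at each iteration. When data arrive sequentially, the growth in cost is usually avoided by restricting the optimization to a moving horizon; e.g., [15].

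Iteration bounds are available from general nonlinear programming. For nonconvex constraints, Hinder and Ye [9] obtain an approximate Fritz John point from $O(\varepsilon^{-7/4})$ trust region subproblems. The exponent $5/3$ appears in the analysis of a barrier method for convex problems [8]. The exponent $3/2$ is known for affine constraints [7] and, under the MFCQ, for a method whose subproblems have nonconvex constraints [12]. See also [17] for a reduction to unconstrained methods. Bounds of this kind grow with the initial optimality gap, which is typically of order $N$, and each iteration involves every time index. The resulting estimates of the total work are therefore at least quadratic in $N$.

Local updates are the natural remedy. Greedy coordinate descent [13] uses them, but its bounds are proportional to a Lipschitz constant for the gradient, which a barrier function lacks. The incremental smoother iSAM2 [10] relinearizes only the variables that have moved, but does not come with a worst case bound for reaching a stationary point. For linear programs of small treewidth, Dong, Lee, and Ye [4] obtain nearly linear total work from an implicit multiscale representation of the iterate.

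Our main result, Theorem 10, bounds the total work for the nonlinear problem. It assumes derivative bounds near the feasible set and a strictly feasible start, but no constraint qualification. When the bounds are uniform in $k$, the work is $O(N\varepsilon^{-5/3}\log^3(2/\varepsilon))$, compared with the order $N^2\varepsilon^{-7/4}$ that follows from [9]. Under a uniform MFCQ the output passes the stopping test of [2]. The same work suffices for all of the horizons $1,\ldots,N$ together, where any batch method applied to each horizon in turn needs order $N^2$ operations (Corollary 11). These results concern first order conditions at each time index, in exact arithmetic. We do not obtain the second order conditions of [9], and we do not claim that the exponent $5/3$ is optimal.

Several ingredients are borrowed. Selective relinearization is from [10], elimination on a binary tree is used in [16], and the implicit representation is in the spirit of [4]. The scaled optimality test, the multiplier dependent step bound, and the multiplier correction follow [9]. Adding a squared stationarity residual goes back to [3]. What we add is a convex upper model for each time index, together with proximal terms that pay for locating the models that need to be rebuilt.

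Section 2 states the problem and the assumptions. Section 3 constructs the model for one time index, and Section 4 combines these models. Section 5 describes the local iteration, and Section 6 recovers the estimate from its output. The smoother and the main theorems are in Section 7. Section 8 gives an example for which the method in [2] does order $N^2$ work.

## 2 The Nonlinear Problem

We use $|\cdot|$ for the Euclidean norm and the norms that it induces, and $|d|_M=(d^{\rm T}Md)^{1/2}$. The two halves of $y\in\mathbf R^{2n}$ are denoted by $y^-$ and $y^+$. Set $y_k=(x_{k-1},x_k)$ and

$$S_k(y_k)=\tfrac12|z_k-h_k(x_k)|^2_{R_k^{-1}}+\tfrac12|x_k-g_k(x_{k-1})|^2_{Q_k^{-1}}$$

The smoothing problem with horizon $N$ is

$$\text{minimize }\ S(x)=\sum_{k=1}^NS_k(y_k)\quad\text{subject to }\ f_k(x_k)\le0\quad(k=1,\ldots,N)\tag{3}$$

Given multipliers $u_k\in\mathbf R^\ell_+$, define

$$\Theta_k(x,u)=\nabla_{x_k}S(x)+\sum_iu_{k,i}\nabla f_{k,i}(x_k)$$

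The stopping test in [2, equation (26)] requires, for all $k$ and $i$,

$$f_{k,i}(x_k)\le\varepsilon\ ,\quad|u_{k,i}f_{k,i}(x_k)|\le\varepsilon\ ,\quad|\Theta_k(x,u)|_\infty\le\varepsilon\tag{4}$$

We also use the following Fritz John test, where $\mu,\eta\in(0,1]$:

$$f_{k,i}(x_k)<0\ ,\quad0<-u_{k,i}f_{k,i}(x_k)\le2\mu\ ,\quad|\Theta_k(x,u)|\le\eta\sqrt{1+|u_k|_1}\tag{5}$$

Only the multipliers at index $k$ scale the residual at index $k$.

Let $\Omega_k=\{x_k:f_k(x_k)<0\}$ and $\Omega_0=\{0\}$.

**Assumption 1** *The functions $f_k,g_k,h_k$ are three times continuously differentiable. There are known constants $K\ge0$, $L\ge1$, and $\Lambda\in[0,\infty]$ such that, for all $k$ and $i$, and at all points within distance one of $\Omega_{k-1}\times\Omega_k$,*

$$|S_k^{(3)}|\le L\ ,\quad|f_{k,i}^{(3)}|\le L\ ,\quad|f_{k,i}^{(2)}|\le K\ ,\quad f_{k,i}\ge-L\ ,\quad|Q_k^{-1}g_k^{(1)}|\le\Lambda$$

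This assumption is in force in Sections 3 through 6. The barrier function is

$$\Phi(x)=\sum_kF_k(y_k)\quad,\quad F_k(y_k)=S_k(y_k)+\mu\sum_i\log\frac{L}{-f_{k,i}(x_k)}$$

All of its terms are nonnegative at strictly feasible points. An index $k$ beyond the current horizon is called *idle*. It has no constraints, and $F_k\equiv0$. We fix the parameters

$$\sigma=\max\left\{(L\eta)^{1/2},\ (K^2\eta^2/\mu)^{1/3},\ \eta^2/\mu\right\}\quad,\quad r=\frac{\eta}{40\sqrt\sigma}\tag{6}$$

An *evaluation* computes $f_k,g_k,h_k$ and their first two derivatives at one point, for one index $k$. An *operation* is an exact arithmetic operation, comparison, or square root. We set $\nu=n+m+\ell$.

## 3 The Quadratic Model for One Time Index

Fix $k$ and a point $\bar y\in\Omega_{k-1}\times\Omega_k$, called the *anchor*. Let $q_k$ be the second order Taylor polynomial of $F_k$ at $\bar y$, and let $A=\nabla^2F_k(\bar y)$. This matrix may be indefinite. Set

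$$s_i=-f_{k,i}(\bar y^+)\ ,\quad p_i=\nabla f_{k,i}(\bar y^+)\ ,\quad\bar u_i=\mu/s_i\ ,\quad U=\sum_i\bar u_i$$

Define the block diagonal matrix $M$ by

$$|d|_M^2=\sigma|d^-|^2+\sigma(1+U)|d^+|^2+\mu\sum_i(p_i^{\rm T}d^+/s_i)^2\tag{7}$$

For an idle index the anchor is arbitrary, $q_k\equiv0$, and $M=\sigma I_{2n}$. We write $\bar y_k$ and $M_k$ when the index matters.

**Lemma 2** *Suppose that $t=|d|_M\le4r$, and define $\theta_i$ by $f_{k,i}(\bar y^++d^+)=-s_i(1-\theta_i)$. Then $|\theta_i|\le1/9$ and, at the point $\bar y+d$,*

$$|\nabla F_k-\nabla q_k|_{M^{-1}}\le t/2\quad,\quad|F_k-q_k|\le t^2/4$$

*(See proof in Appendix.)*

**Lemma 3** *Suppose that $k$ is not idle. For $j=k,k+1$, suppose that $|y_j-\bar y_j|_{M_j}\le4r$ and that $\phi_j\in\mathbf R^{2n}$ satisfies $|\phi_j|_{M_j^{-1}}\le6r$. Suppose also that*

$$\nabla_{x_k}\Phi(x)+\phi_k^++\phi_{k+1}^-=0\tag{8}$$

*Let $\theta_i$ correspond to $d=y_k-\bar y_k$. Then (5) holds at index $k$ with*

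$$u_{k,i}=\bar u_i\left[\frac1{1-\theta_i}+\frac{p_i^{\rm T}(M_k^{-1}\phi_k)^+}{s_i}\right]\tag{9}$$

*Furthermore, $-u_{k,i}f_{k,i}(y^+)\le2\mu$ for every $y$ with $|y-\bar y_k|_{M_k}\le4r$. (See proof in Appendix.)*

To obtain a convex model we attach an auxiliary vector $\lambda_k\in\mathbf R^n$ to each state. Set $\xi_k=(x_k,\lambda_k)$ and $\omega_k=(-\lambda_{k-1},\lambda_k)$. We identify $(\xi_{k-1},\xi_k)$ with $(y_k,\omega_k)$, and extend the anchor to a pair $(\bar y,\bar\omega)$. For a displacement $\delta=(d,\delta\omega)$, define its *mismatch* to be

$$e=Ad-\delta\omega$$

With $\delta=(y-\bar y,\omega-\bar\omega)$, the model for index $k$ is

$$V_k(y,\omega)=q_k(y)-\tfrac12y^{\rm T}\omega+\tfrac12|d|_M^2+\tfrac12|e|^2_{M^{-1}}\tag{10}$$

The terms $y_k^{\rm T}\omega_k=x_k^{\rm T}\lambda_k-x_{k-1}^{\rm T}\lambda_{k-1}$ telescope when summed over $k$.

**Lemma 4** *The Hessian of $V_k$ is positive definite. Let $\|\cdot\|_k$ be the norm that it defines, and set $\hat d=M^{1/2}d$ and $\hat e=M^{-1/2}e$. Then*

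$$\begin{gathered}\tfrac12(|\hat d|^2+|\hat e|^2)\le\|\delta\|_k^2\le\tfrac32(|\hat d|^2+|\hat e|^2)\\ \max\{|\hat d|,|\hat d+\hat e|\}\le\tfrac2{\sqrt3}\|\delta\|_k\quad,\quad\max\{|\hat d+\tfrac12\hat e|,|\hat e+\tfrac12\hat d|\}\le\|\delta\|_k\end{gathered}\tag{11}$$

*If the displacement from the anchor satisfies $\|\delta\|_k\le2r$, then $y^+$ is strictly feasible and*

$$V_k(y,\omega)\ge F_k(y)-\tfrac12y^{\rm T}\omega+\tfrac16\|\delta\|_k^2\tag{12}$$

*Equality holds at the anchor.*

*Proof:* The quadratic form of the Hessian is

$$\|\delta\|_k^2=d^{\rm T}Ad-d^{\rm T}\delta\omega+|\hat d|^2+|\hat e|^2=|\hat d|^2+\hat d^{\rm T}\hat e+|\hat e|^2$$

This gives the first line of (11). The map $\delta\mapsto(d,e)$ is invertible, so the form is positive definite. The second line follows because the form equals each of

$$\tfrac34|\hat d|^2+|\hat e+\tfrac12\hat d|^2\ ,\qquad\tfrac34|\hat e|^2+|\hat d+\tfrac12\hat e|^2\ ,\qquad\tfrac34|\hat d+\hat e|^2+\tfrac14|\hat d-\hat e|^2$$

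If $\|\delta\|_k\le2r$, then $|d|_M\le4r$. Lemma 2 gives strict feasibility and $V_k+\frac12y^{\rm T}\omega-F_k\ge\frac14|\hat d|^2+\frac12|\hat e|^2$. By (11), this is at least $\|\delta\|_k^2/6$. □

## 4 Combining the Quadratic Models

Let $H$ be the least positive integer such that

$$2^H\ge\min\{N+1,\ 6+9\Lambda^2/\sigma^2\}\tag{13}$$

Let $P$ be the least multiple of $2^H$ that exceeds $N$, so that $P\le3N$. The indices $N+1,\ldots,P$ are idle, and $\xi_0=\xi_P=0$ throughout.

A *node* of height $j\in\{0,\ldots,H\}$ is an interval $I=[a,b]\subset[0,P]$ of length $2^j$ whose endpoints are multiples of $2^j$. We write $\xi_I=(\xi_a,\xi_b)$. For $j>0$, the two halves of $I$ are its *children*, and they are *siblings*. The node $[k-1,k]$ is *leaf* $k$, and the nodes of height $H$ are *roots*. Set

$$\tau=1/H\quad,\quad\rho=r/(H+2)$$

The threshold $\rho_I$ is $r$ if $I$ is a leaf and $\rho$ otherwise.

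The *record* of a node contains an anchor $\bar\xi_I$ and a strictly convex quadratic $V_I$ on $\mathbf R^{4n}$. The Hessian $G_I$ of $V_I$ defines a norm $\|\cdot\|_I$. For a leaf, the quadratic is (10). For a node with children $J=[a,c]$ and $J'=[c,b]$, it is given by

$$\begin{aligned}W_I(\xi_a,\xi_b)&=\min_{\xi_c}\ \left[V_J(\xi_a,\xi_c)+V_{J'}(\xi_c,\xi_b)\right]\\ V_I(\xi_I)&=W_I(\xi_I)+\tfrac\tau2(\xi_I-\bar\xi_I)^{\rm T}\,\nabla^2W_I\,(\xi_I-\bar\xi_I)\end{aligned}\tag{14}$$

The minimizing $\xi_c$ is affine in $\xi_I$. For each child $J$ it determines an affine map $E_J:\xi_I\mapsto\xi_J$, whose linear part we denote by $\dot E_J$. These maps are kept in the record of $I$, which takes $O(n^3)$ operations to form. Summing over the two children, we have

$$V_I(\xi_I)=\sum_JV_J(E_J\xi_I)+\frac{\|\xi_I-\bar\xi_I\|_I^2}{2(H+1)}\quad,\quad\|\delta\|_I^2=(1+\tau)\sum_J\|\dot E_J\delta\|_J^2\tag{15}$$

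The next lemma shows that the two ends of a root are only weakly coupled. This is why $H$ need not grow with $N$.

**Lemma 5** *Suppose that there is more than one root. For a root $I=[a,b]$, let $D_I$ be $G_I$ with the blocks that couple $\xi_a$ and $\xi_b$ set to zero. Then $D_I\preceq2G_I$. (See proof in Appendix.)*

## 5 The Local Relinearization Algorithm

The algorithm maintains a *front*, which is a set of nodes that tile $[0,P]$. A *configuration* consists of the front, the values $\xi_c$ at the endpoints of its nodes, and the records of its nodes and their descendants. The remaining $\xi_k$ are not stored. They are defined by applying the maps $E_J$ downward from the front.

The *drift* of a node is $\|\xi_I-\bar\xi_I\|_I$. The node is *stale* if its drift is at least $\rho_I$. We use three actions on the front:

- To *rebuild* a leaf, form its record with its current value $\xi_I$ as the anchor.
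- To *split* any other node, compute the value at its midpoint and replace the node by its children.
- To *merge* two siblings, form the record of their parent $I$, with its current value $\xi_I$ as the anchor, and replace them by $I$.

Suppose that $J=[a,c]$ and $J'=[c,b]$ are in the front. Let $\xi_c^*$ minimize $V_J+V_{J'}$ with $\xi_a$ and $\xi_b$ fixed. The index $c$ is *pending* if $J$ and $J'$ are siblings, or if both are roots and replacing $\xi_c$ by $\xi_c^*$ lowers $V_J+V_{J'}$ by more than $\rho^2/2$.

**Algorithm 6** *Local Relinearization*

(1) If no index is pending, stop. Otherwise choose a pending index $c$, with adjacent front nodes $J$ and $J'$. If one of them is stale, go to step 3.

(2) Move $\xi_c$ along the segment toward $\xi_c^*$ until it arrives or one of $J,J'$ becomes stale. If it has arrived, merge $J$ and $J'$ when they are siblings, and go to step 1 whether or not they are.

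(3) Choose a stale node from $J,J'$. Rebuild it if it is a leaf, and split it otherwise. Go to step 1.

The stopping point in step 2 is found from two scalar quadratic equations. Whether $c$ is pending depends only on the two adjacent front nodes, their records, and their endpoint values. After each change, only a bounded number of indices must be tested again. With the front and the pending indices kept in linked lists, one pass through the loop takes $O(\nu^3)$ operations. Only a rebuild uses an evaluation.

A configuration is *valid* if the following conditions hold:

(a) Each leaf $k$ that is not idle has $\bar y_k\in\Omega_{k-1}\times\Omega_k$.

(b) Each stored record of a node $I$ of positive height was formed from the present records of its children, and $\|E_J\bar\xi_I-\bar\xi_J\|_J\le\rho_J$ for both children $J$.

(c) Each front node $I$ of height $j$ has drift at most $\rho_I+(H-j)\rho$.

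We measure progress by

$$\Psi=\sum_{I\text{ in the front}}V_I(\xi_I)$$

**Lemma 7** *In a valid configuration, leaves have drift at most $2r$, the other stored nodes have drift at most $H\rho$, the sequence $x$ is strictly feasible, and $\Psi\ge\Phi(x)\ge0$. Any rebuild, any split, and step 2 preserve validity and do not increase $\Psi$. The decrease in $\Psi$ is at least*

- *$r^2/6$ when a stale leaf is rebuilt,*
- *$\rho^2/[2(H+1)]$ when a stale node is split,*
- *$\rho^2/2$ when step 2 arrives at $\xi_c^*$ between two roots.*

*Proof:* By (b) and (15), the drift of a child $J$ is at most $\rho_J$ plus the drift of its parent. Hence the bound in (c) holds for all descendants of the front, which gives the stated drift bounds. Lemma 4 now shows that $x$ is strictly feasible. By (15) and (12),

$$\Psi\ge\sum_kV_k(y_k,\omega_k)\ge\Phi(x)-\tfrac12\sum_ky_k^{\rm T}\omega_k=\Phi(x)$$

A rebuild preserves (a) because $x$ is strictly feasible. It preserves (b) because the parent of a front node has no stored record. The new drift is zero, and the decrease in $\Psi$ follows from (12).

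A split preserves (c) because that bound holds for the descendants. Its decrease follows from (15).

The move in step 2 affects no front node other than $J$ and $J'$, and leaves their drifts at or below their thresholds. It does not increase $\Psi$, by convexity. The third decrease follows from the definition of a pending index. A merge takes place only at $\xi_c=\xi_c^*$. It therefore leaves $\Psi$ unchanged, and the new record satisfies (b) and has zero drift. □

## 6 Recovering the Estimate

When Algorithm 6 stops, $x$ need not be nearly stationary, because the models contain the extra terms in (10) and (14). We now compute a correction that accounts for these terms.

**Lemma 8** *A valid configuration with no pending index determines a pair $(\hat x,u)$ that satisfies (5) at every index that is not idle. Any one pair $(\hat x_k,u_k)$ can be computed with one evaluation and $O(\nu^3H)$ operations. All of them can be computed with at most $N$ evaluations and $O(\nu^3N)$ operations.*

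*Proof:* If a front node of least height were not a root, its sibling would also be in the front and an index would be pending. Thus the front consists of the roots.

We first construct a shift $\zeta_I\in\mathbf R^{4n}$ for every node. Call the shifts at a given height *balanced* if, whenever two nodes $J,J'$ of that height meet at $c$,

$$\nabla_{\xi_c}V_J(\xi_J+\zeta_J)+\nabla_{\xi_c}V_{J'}(\xi_{J'}+\zeta_{J'})=0\tag{16}$$

The two shifts need not agree at $c$.

*Shifts for the roots.* Set $\chi_c=\xi_c^*-\xi_c$ where two roots meet, and $\chi_0=\chi_P=0$. For a root $I=[a,b]$ define

$$\chi_I=(\chi_a,\chi_b)\quad,\quad\zeta_I=G_I^{-1}D_I\chi_I$$

Then $\nabla V_I(\xi_I+\zeta_I)=\nabla V_I(\xi_I)+D_I\chi_I$, so (16) is the optimality condition for $\xi_c^*$. Since neither $a$ nor $b$ is pending, $\chi_I^{\rm T}D_I\chi_I\le2\rho^2$. If there are several roots, Lemma 5 gives $G_I^{-1}\preceq2D_I^{-1}$, and hence $\|\zeta_I\|_I\le2\rho$. If there is only one, $\zeta_I=0$.

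*Shifts for the other nodes.* For a child $J$ of $I$ define

$$\tilde\zeta_I=(1+\tau)\zeta_I+\tau(\xi_I-\bar\xi_I)\quad,\quad\zeta_J=\dot E_J\tilde\zeta_I$$

By (14), $\nabla V_I(\xi_I+\zeta_I)=\nabla W_I(\xi_I+\tilde\zeta_I)$. In addition, $E_J(\xi_I+\tilde\zeta_I)=\xi_J+\zeta_J$. Since $W_I$ is a minimum over the midpoint, the gradients of the two children cancel there. At the endpoints of $I$ they equal the corresponding components of $\nabla W_I$. Thus balance passes from each height to the one below it.

By (15) and the drift bound $H\rho$,

$$\|\zeta_J\|_J\le(1+\tau)^{-1/2}\|\tilde\zeta_I\|_I\le(1+\tau)^{1/2}\left(\|\zeta_I\|_I+\rho\right)$$

The shift for leaf $k$ therefore satisfies

$$\|\zeta_k\|_k\le(1+1/H)^{H/2}(H+2)\rho\le1.65\,r$$

*The correction.* For leaf $k$, let $d$ and $e$ be the state part and the mismatch of its displacement from the anchor. Let $d'$ and $e'$ be those of $\zeta_k$. Define

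$$\kappa_k=M^{-1}e+\left(M^{-1}e'+\tfrac12d'\right)\quad,\quad\psi_k=Md+\left(Md'+\tfrac12e'\right)$$

The gradient of $V_k$ at the shifted point is its gradient at $(y_k,\omega_k)$ plus the gradient of $\frac12\|\cdot\|_k^2$ at $\zeta_k$. Its two parts are

$$\nabla_yV_k=\nabla q_k(y_k+\kappa_k)+\psi_k-\tfrac12\omega_k\quad,\quad\nabla_\omega V_k=-\kappa_k-\tfrac12y_k$$

The $\lambda_k$ component of (16) now reads $\kappa_k^+=\kappa_{k+1}^-$. Hence there is a single sequence $\hat x$ such that

$$\hat y_k=(\hat x_{k-1},\hat x_k)=y_k+\kappa_k$$

for all $k$. The value of $\hat x_0$ is irrelevant because $g_1$ is constant.

In the $x_k$ component of (16), the terms $\pm\lambda_k/2$ cancel. What remains is equation (8) at $\hat x$, with

$$\phi_k=\psi_k+\nabla q_k(\hat y_k)-\nabla F_k(\hat y_k)$$

By (11), both $|\hat y_k-\bar y_k|_M$ and $|\psi_k|_{M^{-1}}$ are at most $(2/\sqrt3)\,2r+1.65\,r<4r$. Lemma 2 shows that $\hat x$ is strictly feasible, so $\phi_k$ is well defined, and that $|\phi_k|_{M^{-1}}\le6r$. Lemma 3 now gives (5).

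The values $\hat x_k$ and $u_k$ depend only on quantities at leaf $k$. These are obtained from $\chi_I$ for the root above it, one descent of length $H$, and one evaluation at $\hat y_k$. There are fewer than $2P$ nodes, which gives the last assertion. □

## 7 The Constrained Nonlinear Algorithm

The inputs are the model (1)-(2), the constants in Assumption 1, the tolerances $\mu$ and $\eta$, the final horizon $N$, and starting values $x_k^0\in\Omega_k$. In sequential mode, the data for index $j$, including $x_j^0$, are not used before time $j$.

**Algorithm 9** *Constrained Nonlinear Smoother*

*Batch mode:*

(1) Set $\xi_k=(x_k^0,0)$ for $1\le k\le N$ and $\xi_k=0$ otherwise. Build all of the leaves and let them be the front.

(2) Run Algorithm 6 and return the pair $(\hat x,u)$ in Lemma 8.

*Sequential mode:*

(1) Declare every index idle and set every $\xi_k=0$. Build all of the leaves, let them be the front, and set $j=1$.

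(2) Split the ancestors of leaves $j$ and $j+1$ until both leaves are in the front. Set $x_j=x_j^0$, end the idle status of index $j$, and rebuild both leaves.

(3) Run Algorithm 6. The resulting configuration represents the estimate for horizon $j$.

(4) If $j<N$, increase $j$ by one and go to step 2.

**Theorem 10** *Suppose that Assumption 1 holds, that $\mu,\eta\in(0,1]$, and that $x_k^0\in\Omega_k$ for all $k$. Let $H$ be given by (13) and set*

$$T=\max\left\{L^{1/2}\eta^{-3/2},\ K^{2/3}\mu^{-1/3}\eta^{-4/3},\ \mu^{-1}\right\}$$

*(i) In batch mode, Algorithm 9 returns a pair that satisfies (5) for all $k$. With $\Delta=\Phi(x^0)$, it uses*

$$O(N+\Delta T)\ \text{ evaluations}\quad\text{and}\quad O\left(\nu^3[N+\Delta TH^3]\right)\ \text{ operations}$$

*(ii) In sequential mode, for each $j=1,\ldots,N$, the configuration after step 3 determines a pair that satisfies (5) for the problem with horizon $j$, at all $k\le j$. Any $(\hat x_k,u_k)$ can be read from it with one evaluation and $O(\nu^3H)$ operations. With*

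$$\Delta=\sum_{k=1}^N\ \sup_{x\in\Omega_{k-1}}F_k(x,x_k^0)$$

*the $N$ configurations are produced using a total of*

$$O(N+\Delta T)\ \text{ evaluations}\quad\text{and}\quad O\left(\nu^3[NH+\Delta TH^3]\right)\ \text{ operations}$$

*The implied constants are absolute.*

*Proof:* Both initial configurations are valid. Initially $\Psi=\Phi(x^0)$ in batch mode and $\Psi=0$ in sequential mode.

Consider step 2 of the sequential mode. It makes at most $2H$ splits, which preserve validity and do not increase $\Psi$. At this point $x_{j-1}\in\Omega_{j-1}$ by Lemma 7, and leaves $j$ and $j+1$ are idle. By (12),

$$V_j+V_{j+1}\ge-\tfrac12\left(y_j^{\rm T}\omega_j+y_{j+1}^{\rm T}\omega_{j+1}\right)$$

The right side does not depend on $x_j$. After the two rebuilds, the left side equals the right side plus $F_j(x_{j-1},x_j^0)$. No other front node involves $x_j$. Hence the new configuration is valid, and $\Psi$ has grown by at most $F_j(x_{j-1},x_j^0)$.

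In either mode $\Psi\ge0$, so the decreases in $\Psi$ sum to at most $\Delta$. By Lemma 7, all calls to Algorithm 6 together make at most $6\Delta/r^2$ rebuilds, $2(H+1)\Delta/\rho^2$ splits, and $2\Delta/\rho^2$ completed moves between roots. Each individual call starts with finite $\Psi$, so its counts are finite in any case.

A merge reduces the size of the front by one, and a split increases it by one. The number of merges is therefore at most $P$ plus the total number of splits. Every pass through the loop ends with a rebuild, a split, a merge, or a completed move between roots. Thus each call terminates. By (6),

$$r^{-2}=1600\,\sigma/\eta^2=1600\,T\quad,\quad\rho^{-2}=(H+2)^2r^{-2}$$

This gives the stated counts, and Lemma 8 gives the remaining assertions. □

The constant $\Lambda$ enters only through $H$, and $H\le\log_2(2N)$ even if $\Lambda=\infty$. If the dynamics are affine, $L$ can be chosen independently of the covariances $Q_k$.

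**Corollary 11** *Suppose that Assumption 1 holds with $\Lambda<\infty$. Suppose that there are constants $\gamma\in(0,1]$ and $\Gamma$ such that, for all $k$, $f_k(x_k^0)\le-\gamma$ and $S_k\le\Gamma$ on $\Omega_{k-1}\times\Omega_k$. Let $\varepsilon\in(0,1]$.*

*(i) In either mode, Algorithm 9 attains (5) with $\mu=\eta=\varepsilon$ using*

$$O(N\varepsilon^{-5/3})\ \text{ evaluations}\quad\text{and}\quad O\left(N\varepsilon^{-5/3}\log^3(2/\varepsilon)\right)\ \text{ operations}$$

*(ii) Suppose in addition that $|\nabla S_k|\le\Gamma$ and $|\nabla f_{k,i}|\le\Gamma$ on these sets, and that each $x_k\in\Omega_k$ admits a vector $w$ with $|w|\le1$ such that*

$$\nabla f_{k,i}(x_k)^{\rm T}w\le-\gamma\quad\text{whenever}\quad f_{k,i}(x_k)\ge-\gamma\tag{17}$$

*Then the test (4) is attained, at a strictly feasible sequence, within the same bounds.*

*The implied constants depend only on $\nu,K,L,\Lambda,\gamma,\Gamma$. If $K=0$, the exponent $5/3$ may be replaced by $3/2$.*

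*Proof:* In both modes $\Delta\le N[\Gamma+\ell\log(L/\gamma)]$. Suppose that $\mu$ and $\eta$ are fixed multiples of $\varepsilon$. Then $T=O(\varepsilon^{-5/3})$, and $T=O(\varepsilon^{-3/2})$ if $K=0$. Since $\sigma\ge\eta$, we also have $H=O(\log(2/\varepsilon))$. This proves (i).

For (ii), take $\mu=\varepsilon/2$, suppose that (5) holds, and set $t=1+|u_k|_1$. If $f_{k,i}(x_k)<-\gamma$, then $u_{k,i}\le1/\gamma$. Taking the inner product of $\Theta_k$ with $w$ shows that the sum of the other multipliers is at most $(2\Gamma+\ell\Gamma/\gamma+\sqrt t)/\gamma$. Hence

$$t\le C+\sqrt t/\gamma\quad\text{where}\quad C=1+(\ell+2\Gamma)/\gamma+\ell\Gamma/\gamma^2$$

It follows that $t\le2C+\gamma^{-2}$. Thus (5) implies (4) when $\eta=\varepsilon\,(2C+\gamma^{-2})^{-1/2}$. □

For example, consider a three times continuously differentiable model that is time invariant, apart from the prior, and has bounded measurements. Suppose that its feasible set is nonempty and compact, and that the MFCQ holds at each feasible point. Each such point has a neighborhood on which (17) holds for some $\gamma$, and decreasing $\gamma$ preserves (17). A finite subcover gives a uniform $\gamma$. One strictly feasible point serves as $x_k^0$ for all $k$. Corollary 11 then applies with constants that are independent of $N$.

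We now drop the uniform bounds, for a direct comparison with [2, Theorem 9]. The limiting argument is the classical one for barrier methods [5].

**MFCQ:** As in [2], this condition holds at $x_k$, feasible or not, if some $w$ satisfies $\nabla f_{k,i}(x_k)^{\rm T}w<0$ for all $i$ with $f_{k,i}(x_k)\ge0$. It holds at a sequence $x$ if it holds at each $x_k$.

**Theorem 12** *Suppose that $f_k,g_k,h_k$ are three times continuously differentiable and that $x^0$ is strictly feasible. There is a radius $R$ with the following property. For every $\varepsilon\in(0,1]$, the batch mode, with the added constraints $|x_k|^2\le R^2$ and suitable parameters, terminates at a pair that satisfies (4) for the original problem (3). As $\varepsilon\to0$ the estimates remain bounded, every cluster point is feasible, and every cluster point at which the MFCQ holds is a KKT point. (See proof in Appendix.)*

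An arbitrary start can be preprocessed one time index at a time, using the linearization method [14]. Set

$$\bar f(x)=\max_if_{k,i}(x)\quad,\quad\tilde f(x;w)=\max_i\left[f_{k,i}(x)+\nabla f_{k,i}(x)^{\rm T}w\right]$$

Let $w(x)$ minimize $\tilde f(x;w)+\frac12|w|^2$, and let $\vartheta(x)=\bar f(x)-\tilde f(x;w(x))$. While $\bar f(x)\ge0$, replace $x$ by $x+tw(x)$, where $t$ is the largest of $1,\frac12,\frac14,\ldots$ that lowers $\bar f$ by at least $t\vartheta(x)/2$. This computation does not depend on $N$ or $\varepsilon$.

**Lemma 13** *If $f_k$ is continuously differentiable, either this procedure reaches $\Omega_k$ in finitely many steps, or none of its cluster points satisfies the MFCQ. (See proof in Appendix.)*

Thus hypotheses of the kind used in [2], namely bounded iterates and the MFCQ at possibly infeasible cluster points, are needed only for this preprocessing in $\mathbf R^n$.

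## 8 Nonlinear Example

The difference between linear and quadratic work is not only a difference between upper bounds. Let $n=m=1$, $Q_k=R_k=z_k=1$, $g_1\equiv1$, and

$$g_k(x)=x^2\ \ (k\ge2)\quad,\quad h_k(x)=x^2\quad,\quad f_k(x)=(x-2,\ -x-2)^{\rm T}$$

Start from $x^0=0$. Corollary 11 applies, so for fixed $\varepsilon$ Algorithm 9 passes the test (4) using $O(N)$ operations.

**Lemma 14** *For this problem and any $\varepsilon\in(0,1)$, [2, Algorithm 6] takes $N$ steps, and hence uses at least $N^2$ evaluations.*

*Proof:* We show by induction that its iterate $x^p$ consists of $p$ ones followed by zeros, and that its penalty parameter remains zero. Suppose that this holds for some $p<N$. Let $y$ be $x^p$ with component $p+1$ changed to one.

Linearize the residuals at $x^p$. Every dynamics residual vanishes at $y$, as does every measurement residual with $k\le p$. The other measurement residuals are constant because $h_k^{(1)}(0)=0$. The dynamics residuals have a unit lower bidiagonal Jacobian. Hence $y$ is the unique unconstrained minimizer of the QP objective. It is feasible, so [2, Algorithm 4] returns it with zero multipliers. The quantity $\zeta_p$ in step 5 of [2, Algorithm 6] vanishes at an unconstrained minimizer, so the penalty parameter stays at zero.

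We have $\nabla_{x_{p+1}}S(x^p)=-1$. Thus the test (4) fails, and the directional derivative along $y-x^p$ is $-1$. Furthermore,

$$S(x^p)=(N-p+1)/2\quad,\quad S(y)\le S(x^p)-1/2$$

The line search requires a decrease of only $1/10$. It accepts the unit step, and $x^{p+1}=y$. At $x^N$ all residuals vanish and the method stops. □

## 9 Conclusions

Linear work per iteration does not imply linear total work for a nonlinear smoother, because each iteration may make progress at only one time index. We have charged the local computations to decreases in a single upper bound for the barrier function. Under the uniform hypotheses of Corollary 11, this gives total work that is linear in $N$, even when the constraints are nonconvex. It also maintains an approximate KKT point for the entire history as measurements arrive, without a moving horizon.

The sequential bound is amortized, so an individual measurement may still be expensive. The constants are conservative, and we have not analyzed rounding errors or tested an implementation. We leave open whether linear dependence on $N$ can be combined with the exponent $3/2$ for nonconvex constraints.

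## Appendix

**Proof of Lemma 2:** The idle case is trivial. Otherwise $|d|\le t/\sqrt\sigma\le\eta/(10\sigma)\le1/10$, so Assumption 1 applies on the segment from $\bar y$ to $\bar y+d$. The three terms that define $\sigma$ give

$$L|d|\le\frac\sigma{10}\quad,\quad\frac{4rK}{\sigma\sqrt\mu}\le\frac1{10}\quad,\quad\frac{4r}{\sqrt\mu}\le\frac1{10}\tag{18}$$

Set $\alpha_i=p_i^{\rm T}d^+/s_i$. By (7), $|\alpha|\le t/\sqrt\mu$ and $\sqrt U|d^+|\le t/\sqrt\sigma$. Taylor's theorem gives

$$\sum_i|\theta_i-\alpha_i|\le\frac{KU|d^+|^2}{2\mu}\le\frac{Kt^2}{2\sigma\mu}\le\frac{t}{20\sqrt\mu}$$

Hence $|\theta|\le1.05\,t/\sqrt\mu\le0.105<1/9$.

Let $\tilde p_i=\nabla f_{k,i}(\bar y^++d^+)-p_i$ and $B_i=\nabla^2f_{k,i}(\bar y^+)$. Then $|\tilde p_i|\le K|d^+|$ and $|\tilde p_i-B_id^+|\le L|d^+|^2/2$. The gradient of the logarithmic terms, and its linear approximation, are respectively

$$\sum_i\bar u_i\frac{p_i+\tilde p_i}{1-\theta_i}\quad\text{and}\quad\sum_i\bar u_i\left(p_i+\alpha_ip_i+B_id^+\right)$$

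Their difference is

$$\sum_i\bar u_i\left(\theta_i-\alpha_i+\frac{\theta_i^2}{1-\theta_i}\right)p_i+\sum_i\bar u_i\frac{\theta_i}{1-\theta_i}\tilde p_i+\sum_i\bar u_i\left(\tilde p_i-B_id^+\right)\tag{19}$$

By (7) and the Cauchy-Schwarz inequality, for $\beta\in\mathbf R^\ell$ and $w\in\mathbf R^n$,

$$\Big|\Big(0,\sum_i\bar u_i\beta_ip_i\Big)\Big|_{M^{-1}}\le\sqrt\mu\,|\beta|\quad,\quad|(0,w)|_{M^{-1}}\le\frac{|w|}{\sqrt{\sigma(1+U)}}$$

Using (18), the three sums in (19) have $M^{-1}$ norms at most

$$\begin{gathered}\sqrt\mu\left(\frac t{20\sqrt\mu}+\frac98|\theta|^2\right)\le0.18\,t\\ \frac98|\theta|\,\frac{K\sqrt U|d^+|}{\sqrt\sigma}\le\frac98\cdot\frac{1.05\,Kt^2}{\sigma\sqrt\mu}\le0.12\,t\\ \frac{L\sqrt U|d^+|^2}{2\sqrt\sigma}\le0.05\,t\end{gathered}$$

The error from $S_k$ has $M^{-1}$ norm at most $L|d|^2/(2\sqrt\sigma)\le0.05\,t$. The total is at most $t/2$. Applying this bound along the segment and integrating gives $|F_k-q_k|\le t^2/4$. □

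**Proof of Lemma 3:** Set $w=(M_k^{-1}\phi_k)^+$ and $\beta_i=p_i^{\rm T}w/s_i$. Since $|M_k^{-1}\phi_k|_{M_k}\le6r$, equations (6), (7), and (18) give

$$|\beta_i|\le6r/\sqrt\mu\le0.15\quad,\quad\sigma(1+U)|w|\le0.15\,\eta\sqrt{1+U}$$

Since $|\theta_i|\le1/9$, we have $0.75\le u_{k,i}/\bar u_i\le1.275$. If $|y-\bar y_k|_{M_k}\le4r$, Lemma 2 gives $0<-f_{k,i}(y^+)\le10s_i/9$. Hence $0<-u_{k,i}f_{k,i}(y^+)\le2\mu$. This proves the last assertion of the lemma and the first two conditions in (5).

By (7), $\phi_k^+=\sigma(1+U)w+\sum_i\bar u_i\beta_ip_i$. With $\tilde p_i$ as in the previous proof, (8) and (9) give

$$\Theta_k=\nabla_{x_k}\Phi+\sum_i\bar u_i\beta_i(p_i+\tilde p_i)=-\sigma(1+U)w-\phi_{k+1}^-+\sum_i\bar u_i\beta_i\tilde p_i$$

The first diagonal block of $M_{k+1}$ is $\sigma I_n$, so $|\phi_{k+1}^-|\le6r\sqrt\sigma=0.15\,\eta$. The last sum has norm at most

$$U\,\frac{6r}{\sqrt\mu}\,K|d^+|\le\sqrt U\cdot6r\sqrt\sigma\cdot\frac{4rK}{\sigma\sqrt\mu}\le0.015\,\eta\sqrt U$$

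Thus $|\Theta_k|\le0.315\,\eta\sqrt{1+U}$. Since $U\le\frac43|u_k|_1$, the third condition in (5) follows. □

**Proof of Lemma 5:** With more than one root we have $2^H\le N$. Hence $2^H\ge C$, where $C=6+9\Lambda^2/\sigma^2$.

First consider a leaf and a displacement $\delta=(\delta_{k-1},\delta_k)$, with state part $d$ and mismatch $e$. Let $o$ be the result of applying the off-diagonal blocks of $A$ to $d$. These blocks are $-Q_k^{-1}g_k^{(1)}$ and its transpose, or zero for an idle leaf. Therefore $|o|_{M^{-1}}\le(\Lambda/\sigma)|d|_M$.

The mismatches of $(\delta_{k-1},0)$ and $(0,\delta_k)$ are $(e^--o^-,o^+)$ and $(o^-,e^+-o^+)$. Because $M$ is block diagonal, their squared $M^{-1}$ norms sum to

$$|e-o|^2_{M^{-1}}+|o|^2_{M^{-1}}\le2|e|^2_{M^{-1}}+3(\Lambda/\sigma)^2|d|_M^2$$

The first line of (11) now gives

$$\|(\delta_{k-1},0)\|_k^2+\|(0,\delta_k)\|_k^2\le C\|\delta\|_k^2\tag{20}$$

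For a root $I=[a,b]$, induction on (14) shows that

$$\|(\delta_a,\delta_b)\|_I^2=(1+\tau)^H\min_{\delta_{a+1},\ldots,\delta_{b-1}}\ \sum_{k=a+1}^b\|(\delta_{k-1},\delta_k)\|_k^2$$

Take a minimizing sequence, let $Z$ be its sum, and choose $k$ whose term is at most $2^{-H}Z$. The sequences

$$(\delta_a,\ldots,\delta_{k-1},0,\ldots,0)\quad\text{and}\quad(0,\ldots,0,\delta_k,\ldots,\delta_b)$$

have endpoint values $(\delta_a,0)$ and $(0,\delta_b)$. By (20), their two sums total at most $Z+C2^{-H}Z\le2Z$. Thus

$$\|(\delta_a,0)\|_I^2+\|(0,\delta_b)\|_I^2\le2\|(\delta_a,\delta_b)\|_I^2$$

which is the assertion. □

**Proof of Theorem 12:** On the set $\mathcal L=\{x:S(x)\le S(x^0)+1\}$, every residual $x_k-g_k(x_{k-1})$ is bounded. Since $g_1$ is constant and each $g_k$ is continuous, induction on $k$ shows that $\mathcal L$ is bounded. Choose $R$ so that $|x_k|^2\le R^2-1$ on $\mathcal L$, and add the constraint functions $f_{k,0}(x_k)=|x_k|^2-R^2$. The start remains strictly feasible. The sets $\Omega_k$ are now bounded, so finite constants as in Assumption 1 exist.

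Choose $\mu\le\varepsilon/(8R)$ so small that $\Phi(x^0)\le S(x^0)+1$. For any $\eta$, the algorithm terminates by Theorem 10. Let $x$ be the sequence in its final configuration, before the correction. Lemma 7 gives $\Phi(x)\le\Phi(x^0)$. All terms of $\Phi$ are nonnegative, so $x\in\mathcal L$ and

$$-f_{k,0}(x_k)\ge1\quad,\quad-f_{k,i}(x_k)\ge s_*=L\exp[-\Phi(x^0)/\mu]\quad(i=0,\ldots,\ell)$$

By Lemma 7 and (11), $|y_k-\bar y_k|_{M_k}\le4r$. The last assertion of Lemma 3 therefore gives

$$u_{k,0}\le2\mu\quad,\quad|u_k|_1\le2\mu(\ell+1)/s_*$$

These bounds do not depend on $\eta$. Choose $\eta$ so that $\eta\,[1+2\mu(\ell+1)/s_*]^{1/2}\le\varepsilon/2$. Discarding $u_{k,0}$ changes $\Theta_k(\hat x,u)$ by at most $4\mu R\le\varepsilon/2$. Hence (5) for the augmented problem implies (4) for the original one.

The estimates are feasible and satisfy $|\hat x_k|\le R$. Suppose that they converge, along a sequence $\varepsilon\to0$, to a point at which the MFCQ holds. By (4), the multipliers of the constraints that are inactive at this point tend to zero. Taking the inner product of $\Theta_k$ with the MFCQ direction shows that the other multipliers are bounded. Passing to a subsequence on which the multipliers converge gives (4) with $\varepsilon=0$. □

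**Proof of Lemma 13:** Strong convexity of the subproblem shows that $w(x)$ and $\vartheta(x)$ are continuous. Comparison with $w=0$ gives $\vartheta(x)\ge\frac12|w(x)|^2$. By convexity of $\tilde f(x;\cdot)$,

$$\bar f(x+tw(x))\le\bar f(x)-t\vartheta(x)+o(t)$$

uniformly for $x$ in a compact set. In particular, the step size is well defined.

Suppose that the procedure does not stop and has a cluster point $\hat x$ that satisfies the MFCQ. Then $\bar f(\hat x)\ge0$, so the MFCQ direction decreases every component that attains the maximum. Hence $\vartheta(\hat x)>0$. Every iterate in some neighborhood of $\hat x$ therefore lowers $\bar f$ by a fixed positive amount. This happens infinitely often, although $\bar f$ is nonincreasing and nonnegative along the iterates. This is a contradiction. □
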